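# Identifying Utility and Subsidy Effects in Dynamic Discrete Choice Models with Present Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under geometric discounting, the usual normalization of one choice's utility does not affect the predicted response to a subsidy and cannot be learned from such responses. We show that any sophisticated present bias overturns both properties. For arbitrary state transitions, one formula gives the exact dimensions of the identified sets of subsidy responses and of utilities. For generic transitions, and in renewal and brand choice models, baseline data allow almost every response that any continuation values could produce. Conversely, the responses to two or three generic subsidies identify both discount factors and all behaviorally relevant utility from a linear system. Geometric discounting is the only summable discount function under which the normalization is harmless.

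## 1 Introduction

Empirical dynamic discrete choice models usually set the utility of a reference choice to zero in every state, because choice probabilities do not identify it (Rust, 1994; Magnac and Thesmar, 2002). Under geometric discounting, the consequences are well understood. The normalization can bias predictions for policies that change state transitions. It does not affect the predicted response to a *subsidy*, a known additive change in utility (Aguirregabiria and Suzuki, 2014; Norets and Tang, 2014; Kalouptsidi et al., 2021). For the same reason, data on subsidies cannot correct a wrong normalization. Fang and Wang (2015) and Abbring, Daljord, and Iskhakov (2020, henceforth ADI) kept the normalization in models with a present-bias factor $\beta$ and a standard discount factor $\delta$. ADI referred to the geometric literature for its consequences. We ask whether these consequences carry over.

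We find that they are reversed. In ADI's formula for long run values, the reference choice's transition matrix is mixed with the one generated by the agent's own behavior. A subsidy changes that behavior, so it acts like a change in transitions.

We first take the discount factors as known and construct integers $\mu_1\le\mu_2\le\cdots$ from the transitions and $\delta$. For every $\beta<1$, the identified set of responses to a generic subsidy has dimension $\mu_1$. The responses to $R$ generic subsidies identify exactly $\mu_R$ dimensions of the reference utility. In a class of *regular* models, $\mu_1$ is as large as it can be. The model then says almost nothing about a subsidy's effect in advance, but one observed effect identifies all that behavior could reveal about utility. With unknown discount factors, two subsidies identify $\beta$ and $\delta$ as well, or three if the agent controls only one dimension of the state distribution. These numbers are sharp.

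We then show that the lack of predictive content persists with a finite horizon, where the equilibrium is unique, and we extend the analysis to general discount functions. Finally, in ADI's brand choice model, price variation in a single market generically identifies $\beta$ and $\delta$ without subsidies or a normalization. It identifies the utility of the outside good, up to a constant, if and only if $\beta<1$.

The mechanism builds on a known idea. A sophisticated agent values changes in her own future behavior at first order (Harris and Laibson, 2001), and Acland and Levy (2015) and Carrera et al. (2022) measured this premium by eliciting valuations of incentives. We use only choice probabilities and leave utility unrestricted. Skalse and Abate (2025) characterized the rewards consistent with one policy under non-exponential discounting. They showed that this policy does not determine behavior under a different discount function, whereas we keep the discount function and change payoffs.

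Other work dispenses with the normalization by different means. Under geometric discounting, Cao et al. (2021) varied transitions or discount factors, and Hao et al. (2026) imposed shape restrictions. Under present bias, Tsubota (2022) and Wang et al. (2022) combined a finite horizon with time-invariant utility. Here, time inconsistency is itself the source of identification, and the variation that we use reveals nothing about the reference utility if $\beta=1$.

## 2 Model

We start from the stationary model in ADI's Section 4, without its normalization.

### 2.1 Primitives

In each of infinitely many periods, an agent observes a state $x$ in a set $\mathcal X$ of $J$ elements and makes a choice $k\in\{1,\dots,K\}$, with $K\ge2$. She receives $u_k(x)+\epsilon_k$, and the next state is drawn from row $x$ of a stochastic matrix $Q_k$. She sees the shocks $\epsilon_k$ before choosing. They are independent standard type 1 extreme value variables, centered to have mean zero. Utility $t\ge1$ periods ahead has weight $\beta\delta^t$, with $\beta\in(0,1]$ and $\delta\in(0,1)$.

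The vector $u=(u_1,\dots,u_K)\in\mathbb R^{JK}$ is unrestricted. A subsidy $g\in\mathbb R^{JK}$ permanently replaces it by $u+g$. Its entries may be negative.

Functions of the state are column vectors, and their products, ratios, and logarithms are taken entry by entry. "Almost all" refers to Lebesgue measure. We often use that a nonzero real analytic function on a connected open set vanishes only on a closed null set.

### 2.2 Choices

Let $\mathcal S$ be the set of strictly positive conditional choice probabilities $s=(s_1,\dots,s_K)$. Under $s$, the state has transition matrix $\bar Q(s)=\sum_k\operatorname{diag}(s_k)Q_k$. The mean of $\epsilon_k$ given that $k$ is chosen is $-\ln s_k$, so the long run value $v$ solves

$$v=\sum_k s_k(u_k-\ln s_k)+\delta\bar Q(s)v.\tag{1}$$

The agent is sophisticated. We call $s$ an *equilibrium* for $u$ if it is the best response to itself:

$$s_k=\frac{\exp(u_k+\beta\delta Q_kv)}{\sum_j\exp(u_j+\beta\delta Q_jv)}.\tag{2}$$

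Equilibria are the choice probabilities of stationary perception perfect strategies. One always exists (ADI, Theorem 3), because (1) and (2) define a continuous map from the closure of $\mathcal S$ into $\mathcal S$. It is unique if $\beta=1$.

## 3 Identification

The data consist of $Q_1,\dots,Q_K$ and a baseline equilibrium $s$. They may also include equilibria $s^1,\dots,s^R$ under known subsidies $g^1,\dots,g^R$. We do not restrict equilibrium selection. The discount factors are known until Section 3.4.

### 3.1 Basic results

We first restate ADI's Theorem 4 with $v$ as the free parameter, as Cao et al. (2021) did for $\beta=1$. Define

$$U_k(s,v)=\ln s_k+v-\delta\left[\beta Q_k+(1-\beta)\bar Q(s)\right]v.\tag{3}$$

**Theorem 1 (Nonidentification).** The probabilities $s\in\mathcal S$ are an equilibrium for $u$, with long run value $v$, if and only if $u=U(s,v)$.

*Proof.* Equation (2) holds if and only if $u_k=\ln s_k-\beta\delta Q_kv+h$ for a vector $h$ that does not depend on $k$. Given this, (1) is equivalent to $h=v-(1-\beta)\delta\bar Q(s)v$. ∎

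The matrix in brackets in (3) is stochastic, so $v\mapsto U_K(s,v)$ is an affine bijection. Choosing $u_K$ is therefore the same as choosing $v$, and we call either a *normalization*.

Theorem 1 also parametrizes the graph of the equilibrium correspondence, a device familiar from general equilibrium theory. For fixed $u$, the probabilities $s^r$ are an equilibrium under $g^r$ with value $v^r$ exactly when $g^r=U(s^r,v^r)-u$. This is a smooth map between spaces of dimension $JK$. Such maps, and their products, send null sets to null sets. We obtain the following principle.

> **(G)** A property that holds for almost all $(s^r,v^r)_{r\le R}$ holds, for almost all $(g^r)_{r\le R}$, at every selection of equilibria.

Some differences in utility never affect behavior. Let $\Delta$ stack $Q_k-Q_K$ for $k<K$, and define

$$N=\ker\Delta,\qquad n=\operatorname{rank}\Delta,\qquad \Pi=\Delta(I-\delta Q_K)^{-1}.$$

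The space $N$ contains the functions of the next state whose expectations the agent cannot influence, including the constants. All $Q_k$ and all $\bar Q(s)$ agree on $N$. By (3), adding $\eta\in N$ to $v$ adds $(I-\delta Q_K)\eta$ to every $u_k$, whatever $s$ is. So, adding the same element of $\ker\Pi=(I-\delta Q_K)N$ to every $u_k$ leaves all equilibria under all subsidies unchanged. We call this a *neutral shift*. If $n=J-1$, neutral shifts are additive constants.

### 3.2 Concentrating identification on the normalization

Let $u=U(s,v)$. For $s'\in\mathcal S$, write $\bar Q'=\bar Q(s')$ and $M=\bar Q(s')-\bar Q(s)$. By Theorem 1, $s'$ is an equilibrium for $u+g$ if and only if $g=U(s',v+z)-U(s,v)$ for some $z$. That is,

$$g_k=\ln(s_k'/s_k)+z-\beta\delta Q_kz-(1-\beta)\delta(\bar Q'z+Mv)\quad\text{for all }k.\tag{4}$$

Let $\rho$ stack the changes in log odds net of the current subsidy, $\ln(s_k'/s_K')-\ln(s_k/s_K)-(g_k-g_K)$ for $k<K$. Let $e=\sum_ks_k'[g_k-\ln(s_k'/s_k)]$. Both depend only on $(s,s',g)$. The system (4) is equivalent to its differences between $k$ and $K$ together with its $s'$-weighted average:

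$$\rho=\beta\delta\Delta z,\qquad (I-\delta\bar Q')z=e+(1-\beta)\delta Mv.\tag{5}$$

Eliminating $z$, we find that $s'$ is an equilibrium for $u+g$ if and only if

$$\rho=\beta\delta\,\Delta(I-\delta\bar Q')^{-1}\left[e+(1-\beta)\delta Mv\right].\tag{6}$$

If $\beta=1$, the normalization $v$ drops out, which gives the known results. If $\beta<1$, it enters through $(1-\beta)\delta Mv$, the value that the agent attaches to the change in her later selves' behavior. The kernel of $\Delta(I-\delta\bar Q')^{-1}$ is $(I-\delta\bar Q')N=\ker\Pi$. So, the coefficient on $v$ in (6) has the same kernel and rank as $\Pi M$.

**Theorem 2 (Robust predictions).** Let $\beta<1$, and let $s'$ be an equilibrium under $g$ for one normalization. If $\Pi M=0$, it is an equilibrium for all normalizations. Otherwise, it is one only for those in a proper affine subspace. If $K=2$ and $n=J-1\ge2$, then $\Pi M=0$ if and only if $\bar Q(s')=\bar Q(s)$.

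*Proof.* The solutions $v$ of (6) form a translate of $\ker\Pi M$, which gives the first two claims. If $n=J-1$, then $\Pi M=0$ means that the rows of $M$ are equal. With $K=2$, we have $M=\operatorname{diag}(s_1'-s_1)\Delta$. A nonzero common row would make all rows of $\Delta$ proportional, contradicting $n\ge2$. ∎

In the binary case of Theorem 2, a prediction is thus robust to the normalization only if it says that the subsidy has no effect on the state process.

Let $\mathcal I(s,g)$ be the identified set of responses, the set of $s'$ that satisfy (6) for some $v$. It is contained in the $n$-dimensional manifold

$$\mathcal O(s,g)=\left\{s':\ s_k'\propto s_k\exp(g_k+Q_kw)\text{ for some }w\in\mathbb R^J\right\}.$$

This outer set only requires that $\rho$ lie in the range of $\Delta$. It allows the subsidy to change continuation values in any way at all. If $\beta<1$, then *every $s'\in\mathcal O(s,g)$ with $\operatorname{rank}\Pi M=n$ belongs to $\mathcal I(s,g)$*, because the coefficient on $v$ in (6) then has the same range as $\Delta$.

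**Example 1.** Consider engine replacement (Rust, 1987), with $K=2$. The matrix $Q_1$ for keeping the engine is invertible, as it is if it is triangular with a positive diagonal. Every row of $Q_2$ equals row $x_0$ of $Q_1$, where $x_0$ is zero mileage. Then $N$ consists of the constants, and the range of $\Delta$ consists of the vectors that vanish at $x_0$. So, $\mathcal O(s,g)$ restricts $s'$ only at $x_0$.

Suppose that $s'$ differs from $s$ at all other states. If $\Pi Mv=0$, then $Mv$ is constant. It vanishes at $x_0$, so $Mv=0$ and $\Delta v=0$. Hence $\operatorname{rank}\Pi M=n$. For every $\beta<1$, the baseline data are therefore consistent with a replacement subsidy *lowering* the replacement rate at every positive mileage.

### 3.3 Identified sets

For general transitions, we need the generic rank of $\Pi M$. For $\mathcal Y\subseteq\mathcal X$, let $\Pi_{\mathcal Y}$ collect the columns of $\Pi$ indexed by $\mathcal Y$. Let $\Delta_{-\mathcal Y}$ collect the rows of $\Delta$ that belong to current states outside $\mathcal Y$. Define

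$$\mu_R=\min_{\mathcal Y\subseteq\mathcal X}\left\{R\operatorname{rank}\Pi_{\mathcal Y}+\operatorname{rank}\Delta_{-\mathcal Y}\right\}.\tag{7}$$

Taking $\mathcal Y$ empty shows that $\mu_R\le n$.

**Lemma 1.** For every $s\in\mathcal S$, the matrix that stacks $\Pi[\bar Q(s^r)-\bar Q(s)]$, $r=1,\dots,R$, has rank at most $\mu_R$, with equality for almost all $(s^1,\dots,s^R)$.

*Proof.* We use a consequence of the matroid intersection theorem (Edmonds, 1970; Lovász, 1989). For finitely many column vectors $a_i$ and row vectors $b_i$, $i\in E$, the maximal rank of $\sum_it_ia_ib_i$ over real $t_i$ is

$$\min_{E'\subseteq E}\left\{\dim\operatorname{span}(a_i:i\in E')+\dim\operatorname{span}(b_i:i\notin E')\right\}.$$

Minors are polynomials, so almost all $(t_i)$ attain this maximum.

Our matrix has this form, with $i=(r,x,k)$ and $k<K$. The coefficients $t_i=s_k^r(x)-s_k(x)$ range over an open set. The vector $b_i$ is row $x$ of $Q_k-Q_K$. The vector $a_i$ has column $x$ of $\Pi$ in block $r$ and zeros elsewhere. Since $a_i$ does not depend on $k$, it suffices to minimize over sets $E'=\{(r,x,k):x\in\mathcal Y_r\}$. Such a set gives $\sum_r\operatorname{rank}\Pi_{\mathcal Y_r}+\operatorname{rank}\Delta_{-\mathcal Y}$, where $\mathcal Y=\bigcap_r\mathcal Y_r$. Replacing every $\mathcal Y_r$ by $\mathcal Y$ does not increase this sum and yields (7). ∎

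**Theorem 3 (Identified sets).** Let $\beta<1$, and let $s$ be an equilibrium for $u$.

(a) For almost all $g$, the set $\mathcal I(s,g)$ has Hausdorff dimension $\mu_1$. If $\mu_1=n$, it contains an open dense subset of $\mathcal O(s,g)$.

(b) For almost all $(g^1,\dots,g^R)$ and all corresponding equilibria, the utilities that rationalize $s,s^1,\dots,s^R$ form an affine space of dimension $J-\mu_R$. They are unique up to a neutral shift if and only if $\mu_R=n$.

*Proof.* (a) Let $\Gamma(s',v,z)$ be the right hand side of (4). It maps $\mathcal S\times\mathbb R^{2J}$ smoothly to $\mathbb R^{JK}$, and it is onto because equilibria exist. By Sard's theorem, almost every $g$ is a regular value, so that $Z_g=\Gamma^{-1}(g)$ is a nonempty manifold of dimension $J$. By Lemma 1, the points with $\operatorname{rank}\Pi M<\mu_1$ form a null set. Near its regular points, $\Gamma$ is a coordinate projection in suitable charts. So, by Fubini's theorem, these points are also null in $Z_g$ for almost all $g$.

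The set $\mathcal I(s,g)$ is the image of $Z_g$ under the projection on $s'$. Because $\Gamma$ is affine in $(v,z)$, the kernel of this projection's differential consists of the solutions of (5) with $\rho=0$ and $e=0$. It has dimension $J-\operatorname{rank}\Pi M$. The differential therefore has rank at most $\mu_1$ everywhere, and rank $\mu_1$ on a nonempty open set. By the constant rank theorem, the image contains a manifold of dimension $\mu_1$. Conversely, a $C^\infty$ map whose differential has rank at most $\mu_1$ has an image of Hausdorff dimension at most $\mu_1$ (Federer, 1969, Theorem 3.4.3).

Now let $\mu_1=n$. The map from $g$ to the point $s_k'\propto s_k\exp(g_k)$ of $\mathcal O(s,g)$ is a submersion into $\mathcal S$. So, for almost all $g$, this point has $\operatorname{rank}\Pi M=n$. By analyticity of minors, the same holds on an open dense subset of $\mathcal O(s,g)$. We saw in Section 3.2 that this subset lies in $\mathcal I(s,g)$.

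(b) The normalizations that solve (6) for all $R$ subsidies form a translate of the kernel of the matrix in Lemma 1. By that lemma and (G), this kernel has dimension $J-\mu_R$. It contains $N$, and equals $N$ exactly when $\mu_R=n$. Finally, $v\mapsto U(s,v)$ is affine and injective. ∎

The number of dimensions in which a response cannot be predicted thus equals the number of dimensions of utility that it reveals.

Column $x$ of $\Pi$ measures how current choices affect the discounted number of visits to $x$. By (7), $\mu_1>0$ if and only if there is a state that the agent can steer toward or away from, and at which her choice again affects transitions. Formula (7) also shows that many subsidies may be needed. If choice affects transitions at only one state and $\mu_1>0$, then $\mu_R=\min\{R,n\}$.

**Definition 1.** The transitions are *regular* if $n\ge1$, $Q_KN\subseteq N$, and $\mu_1=n$.

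The second condition implies that $\ker\Pi=N$. Then $\operatorname{rank}\Pi_{\mathcal Y}$ is the dimension, modulo $N$, of the span of the indicators of the states in $\mathcal Y$. So, regularity does not depend on $\delta$.

Transitions are regular whenever $\operatorname{rank}(Q_1-Q_K)=J-1\ge1$. In that case, $N$ consists of the constants, $\operatorname{rank}\Pi_{\mathcal Y}=\min\{|\mathcal Y|,J-1\}$, and $\operatorname{rank}\Delta_{-\mathcal Y}\ge J-1-|\mathcal Y|$. This covers Example 1 and, for $J\ge2$, almost all transitions. Section 5 verifies regularity for brand choice.

### 3.4 Unknown discount factors

Let the transitions be regular, and let $C$ consist of $n$ linearly independent rows of $\Delta$. Since $\bar Q(s)$ preserves $N=\ker C$, there is a unique $n\times n$ matrix $A(s)$ with $C\bar Q(s)=A(s)C$. It is affine in $s$. The matrix $A(s')-A(s)$ has the same rank as $\Pi M$, so it is invertible for almost all $s'$.

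Write $A^0=A(s)$ and $A^r=A(s^r)$, and let $y^r$ be the subvector of $\rho^r$ that corresponds to $C$. By (5), $y^r=\beta\delta C(v^r-v)$ and

$$Ce^r=\frac1{\beta\delta}\,y^r-\frac1\beta\,A^ry^r-(A^r-A^0)\,\theta,\qquad r=1,\dots,R,\tag{8}$$

where $\theta=(1-\beta)\delta Cv$. Conversely, (8) implies the rows of (6) that correspond to $C$. These imply the other rows, because $\rho^r$ lies in the range of $\Delta$ whenever the model generated the data. So, (8) exhausts the data's information. It is linear in $1/(\beta\delta)$, $1/\beta$, and $\theta$, with observed coefficients. Tsubota (2022) used a similar linearity in his finite horizon model.

**Theorem 4 (Discount factors).** Let the transitions be regular. Fix any $(\beta,\delta,u)$ and baseline equilibrium. For almost all $(g^1,\dots,g^R)$ and all corresponding equilibria:

(a) If $R=1$, every pair of discount factors in $(0,1)^2$ rationalizes the data.

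(b) If $(R-1)n\ge2$, then (8) has a unique solution and $(\beta,\delta)$ is point identified. If also $\beta<1$, then $u$ is identified up to a neutral shift.

(c) In the remaining case, $R=2$ and $n=1$, a continuum of pairs rationalizes the data if $\beta<1$.

*Proof.* By (G), we may assume that $A^1-A^0$ is invertible.

(a) For any pair in $(0,1)^2$, solve (8) for $\theta$. As $C$ has full row rank, some $v$ gives this $\theta$.

(b) The coefficients in (8) are polynomials in $(s^r,v^r)_{r\le R}$, and $y^r$ ranges over $\mathbb R^n$ as $v^r$ varies. By (G), it suffices to find one point at which the coefficient matrix has full column rank.

Let $n\ge2$. Changing $s$ at one state changes $A(s)$ by a matrix of rank at most one, and some such change is nonzero. So, we can choose $s^1$ such that $A^1$ is not a multiple of the identity, and then $y^1$ such that $y^1$ and $A^1y^1$ are independent. Choose $y^2=0$ and $A^2-A^0$ invertible. The second block of (8) determines $\theta$, and the first determines the other two unknowns. If $n=1$, choose $y^3=0$, $A^3\ne A^0$, $y^1=y^2=1$, and $A^1\ne A^2$, to the same effect.

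If $\beta<1$, then $\theta$ determines $v$ modulo $N$, and therefore $u$ up to a neutral shift.

(c) There are two equations in three unknowns, so the solutions include a line through the truth. The discount factors vary along this line because $A^1\ne A^0$. Near the truth, they lie in $(0,1)^2$. ∎

## 4 Extensions

### 4.1 A finite horizon

To separate the role of the normalization from that of multiple equilibria, consider ADI's finite horizon model. It has periods $t=1,\dots,T$, with $T\ge3$, and utilities and subsidies may vary with $t$. Backward induction gives a unique equilibrium.

The proof of Theorem 1 now gives $u_{k,t}=\ln s_{k,t}+v_t-\delta[\beta Q_k+(1-\beta)\bar Q(s_t)]v_{t+1}$, with $v_1,\dots,v_T$ free and $v_{T+1}=0$. With $z_{T+1}=0$, (5) becomes

$$\rho_t=\beta\delta\Delta z_{t+1},\qquad z_t=e_t+\delta\bar Q(s_t')z_{t+1}+(1-\beta)\delta M_tv_{t+1}.\tag{9}$$

**Example 2.** Let $T=3$ and $K=2$, and let the state be the previous choice. Choice 1 in period 2 costs $\beta\delta h$ and returns $h$ in period 3. All other utilities are zero. For every real $h$, all choice probabilities equal $1/2$.

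Now offer $\ln3$ for choice 1 in period 2, but only to those who chose 1 in period 1. They then repeat that choice with probability $3/4$. By (9), the log odds of choice 1 in period 1 become

$$\beta\delta\left[\ln2+(1-\beta)\delta h/4\right].$$

This equals $\delta\ln2$ if $\beta=1$, and can be any real number if $\beta<1$. If $h$ is sufficiently negative, the offer encourages a vice, and the agent avoids qualifying for it.

**Theorem 5 (Finite horizon).** Let the transitions be regular and $\beta<1$ and $\delta$ be known. The baseline data identify $s_T'$ and $s_{T-1}'$. For almost all subsidies, the identified set of $(s_1',\dots,s_{T-2}')$ contains an open dense subset of $\prod_{t\le T-2}\mathcal O(s_t,g_t)$.

*Proof.* By (9), $\rho_T=0$ determines $s_T'$, and $z_T=e_T$ then determines $s_{T-1}'$. Since $z_T$ does not depend on $g_{T-1}$, the matrix $\Delta M_{T-1}$ has rank $n$ for almost all subsidies. As in the proof of Theorem 3(a), for almost all subsidies, $\Delta M_t$ has rank $n$ on an open dense subset of $\mathcal O(s_t,g_t)$ for each $t\le T-2$. Pick $s_t'$ in these subsets. For $t=T-1,\dots,2$ in turn, choose $v_{t+1}$ so that the vector $z_t$ in (9) satisfies $\beta\delta\Delta z_t=\rho_{t-1}$. This is possible because $\Delta M_t$ has the same range as $\Delta$. ∎

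### 4.2 General discount functions

Return to the stationary model with regular transitions. Let utility $t\ge1$ periods ahead have a known weight $d_t\ge0$, with $\sum_td_t<\infty$. Discounting is *geometric* if $d_t=\delta^t$ for some $\delta\in[0,1)$. Define $F(\lambda)=\sum_{t\ge1}d_t\lambda^{t-1}$, and let $\bar u=\sum_ks_k(u_k-\ln s_k)$ be expected flow utility. Equilibria solve (2) with $F(\bar Q(s))\bar u$ in place of $\beta\delta v$. As in Theorem 1, the utilities that rationalize $s$ are

$$u_k=\ln s_k+\bar u-[Q_k-\bar Q(s)]F(\bar Q(s))\bar u,\qquad\bar u\in\mathbb R^J.\tag{10}$$

Differencing and averaging as before gives $\rho=\Delta[F(\bar Q')\bar u'-F(\bar Q(s))\bar u]$ and $\bar u'=e+\bar u-MF(\bar Q(s))\bar u$. Write $A=A(s)$ and $A'=A(s')$. It follows that $s'$ is an equilibrium under $g$ if and only if $s'\in\mathcal O(s,g)$ and

$$y=F(A')Ce+\Omega\,C\bar u,\qquad\Omega=F(A')-F(A)-F(A')(A'-A)F(A).\tag{11}$$

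Under geometric discounting, $F(A)=\delta(I-\delta A)^{-1}$ and $\Omega=0$.

We say that the transitions can be *reset* if $A(s^\circ)=0$ for some $s^\circ$ in the closure of $\mathcal S$. In Example 1, always replacing the engine does this.

**Theorem 6 (Only geometric discounting is robust).** Let the transitions be regular and discounting not be geometric.

(a) Fix $u$ and an equilibrium $s$. For almost all $g$, no equilibrium for $u+g$ is an equilibrium under $g$ for all utilities that rationalize $s$.

(b) Suppose also that the transitions can be reset, or that $F$ is a rational function, or that the transitions lie outside a null set that depends on $F$. Then, for almost all $(s,g)$, the identified set of responses contains an open dense subset of $\mathcal O(s,g)$. For almost all $(u,g)$, any equilibria for $u$ and $u+g$ identify $u$ up to a neutral shift.

*Proof.* We begin with three observations.

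First, any given $\lambda\in\mathbb C$ is an eigenvalue of $A(s)$ only on a null set of $s$. Indeed, if $A'-A$ is invertible, then $\det[A+t(A'-A)-\lambda I]$ has degree $n$ in $t$.

Second, $A(s)$ has spectral radius below one on $\mathcal S$. The spectrum of $\bar Q(s)$ consists of that of $A(s)$ and that of $Q_K$ on $N$. The eigenvalues of modulus one of a stochastic matrix, with their multiplicities, depend only on which of its entries are positive. This pattern is constant on $\mathcal S$. An eigenvalue of modulus one of one $A(s)$ would thus be shared by all, contradicting the first observation. Hence $F(A(s))$ is analytic in $s$. So is (10), because the rows of $Q_k-\bar Q(s)$ lie in the row space of $C$. Principle (G) therefore applies with $\bar u$ in place of $v$.

Third, $F$ is not identically zero, and $G(\lambda)=\lambda+1/F(\lambda)$ is not constant, for $G=c$ would give $d_t=c^{-t}$. So, $F$ has countably many zeros in the open unit disk and $G$ takes each value countably often there. If $F(A)$ and $F(A')$ are invertible, then

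$$\Omega=F(A')\,[G(A)-G(A')]\,F(A).\tag{12}$$

(a) Suppose that $\Omega=0$ for all $s'$, so that $F(A')[I-(A'-A)F(A)]=F(A)$. For almost all $s'$ near $s$, both factors on the left are invertible, so $F(A)$ is invertible. By (12), $G(A')=G(A)$ for all $s'$ near $s$. The eigenvalues of these $A'$ then lie in one countable set, contradicting the first observation. Hence $\Omega\ne0$ for almost all $s'$. The claim follows from (11) and (G).

(b) We find one pair $(s,s')$ at which $\Omega$ is invertible.

If the transitions can be reset, take $s$ with $A=A(s)$ invertible. For $t\in(0,1]$, the probabilities $(1-t)s^\circ+ts$ lie in $\mathcal S$ and give the matrix $tA$. At two such points, $\Omega$ has eigenvalues $F(t\lambda)F(t'\lambda)[G(t\lambda)-G(t'\lambda)]$, where $\lambda\neq0$ runs over the eigenvalues of $A$. These are nonzero if first $t$ and then $t'$ avoid countable sets.

If $F$ is rational, take $s$ such that no eigenvalue of $A$ is a zero of $F$ or, if $G(\infty)$ is finite, solves $G(\lambda)=G(\infty)$. Take $s'$ with $B=A'-A$ invertible. As $t\to\infty$, either $G(A+tB)\to G(\infty)I$, or $t^{-m}G(A+tB)\to cB^m$ for some $m\ge1$ and $c\ne0$. In both cases, the rational function $\det[G(A+tB)-G(A)]$ is nonzero for large $t$. It is then nonzero for small $t>0$, and (12) applies to $s$ and $s+t(s'-s)$.

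For the last case, define $A(s)$ for all strictly positive transitions using a fixed $C$ whose kernel is the constants. When $n=J-1$, this is only a change of basis. By Perron's theorem, $A(s)$ has spectral radius below one, so $\det\Omega$ is jointly analytic in the transitions, $s$, and $s'$. Let all entries of $Q_2,\dots,Q_K$ equal $1/J$, and let $Q_1=(I+Q_K)/2$. These transitions are regular and can be reset. So, $\det\Omega$ is not identically zero, and almost all transitions admit the required pair.

In each case, analyticity makes $\Omega$ invertible for almost all $(s,s')$. The first claim follows from (11) as in Theorem 3(a). The smooth map $(s,\bar u,s',\bar u')\mapsto(u,g)$ preserves null sets, so for almost all $(u,g)$, (11) determines $\bar u$ modulo $N$. By (10), adding $\eta\in N$ to $\bar u$ adds $\eta$ to every $u_k$, which is a neutral shift. ∎

We have not proved (b) for every combination of regular transitions and nonrational $F$. Part (a) has no such gap.

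## 5 Application to brand choice

Subsidies of known size in utility units are rarely observed. In ADI's model of margarine demand, excluded prices can take their place. We return to quasi-hyperbolic discounting with unknown $\beta$ and $\delta$.

There are $L=K-1\ge2$ brands and an outside good $K$. The state $(p,l)$ consists of prices $p$ and the last brand bought, $l$. We take $p$ to lie on a finite grid $\mathcal P=\mathcal P_1\times\dots\times\mathcal P_L$, with at least two prices per brand. Prices are exogenous, with transition matrix $P$. Brand $k$ yields $u_k(p_k,l)$, which excludes rival prices. The outside good yields $u_K(l)$, which ADI set to zero and we leave free.

For invertible $P$, these transitions are regular. The space $N$ consists of the functions of $p$ alone, so $Q_KN\subseteq N$ and $n=|\mathcal P|(L-1)$. In (7), each $p$ contributes $L-1$ to $\operatorname{rank}\Pi_{\mathcal Y}$ if $\mathcal Y$ contains all states $(p,l)$, and $L-1$ to $\operatorname{rank}\Delta_{-\mathcal Y}$ otherwise. Always buying brand 1 resets the transitions.

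Let $v(p)\in\mathbb R^L$ and $m(p)\in\mathbb R^L$ stack $v(p,l)$ and $-\ln s_K(p,l)$ over $l$. Let $W(p)=\beta\delta\sum_{p'}P(p,p')v(p')$, and let $\Lambda(p)$ be the observed $L\times L$ transition matrix of the last brand bought. With $\tilde u_k(p_k,l)=u_k(p_k,l)-u_K(l)$ and $\kappa=(1-\beta)/\beta$, equations (2) and (3) give

$$\ln\frac{s_k(p,l)}{s_K(p,l)}=\tilde u_k(p_k,l)+W_k(p)-W_l(p),\tag{13}$$

$$v(p)=u_K+m(p)+W(p)+\kappa\Lambda(p)W(p).\tag{14}$$

For $k\ne l$, (13) reveals how $W_k-W_l$ changes with any price other than $p_k$. Exchanging $k$ and $l$ reveals how it changes with $p_k$. Write $\equiv$ for equality in $\mathbb R^L$ up to a multiple of the vector of ones. Fix $p^0$ and let $c=W(p^0)$. The data then determine $\hat W(p)\equiv W(p)-c$. Since $\beta\delta v=P^{-1}W$, with $P^{-1}$ acting on the argument $p$, (14) becomes

$$m(p)+\hat W(p)\equiv\frac1{\beta\delta}(P^{-1}\hat W)(p)-\kappa\Lambda(p)\hat W(p)-\Lambda(p)\theta+\alpha,\tag{15}$$

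where now $\theta=\kappa c$ and $\alpha=[1/(\beta\delta)-1]c-u_K$. Counting $\theta$ and $\alpha$ up to $\equiv$, this is a linear system in $2L$ unknowns with observed coefficients.

**Theorem 7 (Brand choice).** Fix $(\beta,\delta)$. For almost all $(u,P)$ and every equilibrium, (15) has a unique solution, so that $(\beta,\delta)$ is point identified. If $\beta<1$, then $u$ is identified up to one additive constant. If $\beta=1$, every $u_K\in\mathbb R^L$ is consistent with the data.

*Proof.* Suppose that (15) has a unique solution. If $\kappa>0$, then $\theta$ gives $c$ and $\alpha$ gives $u_K$, both up to $\equiv$, and (13) gives $\tilde u_k$. If $\beta=1$, take any $\phi\in\mathbb R^L$. Adding $\phi_l-\delta\phi_k$ to $u_k(\cdot,l)$ and $(1-\delta)\phi_l$ to $u_K(l)$ preserves the exclusion restrictions and, by (3), the equilibrium. It remains to prove uniqueness.

Substitute $\hat W\equiv W-c$ and $P^{-1}\hat W\equiv\beta\delta v-c$, with $v$ from (14), into the homogeneous version of (15). After an invertible triangular change of unknowns, it reads

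$$a[m(p)+W(p)]-b\Lambda(p)W(p)-\Lambda(p)\theta+\alpha\equiv0\quad\text{for all }p.\tag{16}$$

By (13) and (14), $m$, $\Lambda$, and $v$ are analytic functions of $(u,W)$ that do not involve $P$.

*Step 1: For almost all $(u,W)$, (16) has only the trivial solution.* Take $u=0$ and $W(p)=w$. Entry $l$ of $m(p)+W(p)$ is then $\ln[\exp(w_l)+\sum_k\exp(w_k)]$, and its gradient is row $l$ of $\Lambda(p)$. Suppose that the relation in (16) holds for all $w\in\mathbb R^L$. Put $w=(\ln\zeta,0,\dots,0)$ and subtract the second entry from the first. With $h(\zeta)=\ln[(2\zeta+L-1)/(\zeta+L)]$, this shows that

$$a\,h(\zeta)-b\,\zeta h'(\zeta)\ln\zeta$$

is a rational function of $\zeta>0$. Since $h$ is analytic at zero and $h'(0)\ne0$, we must have $b=0$. Since $h$ is not rational, $a=0$. Letting $\zeta\to\infty$ makes the rows of $\Lambda$ equal, so $\alpha\equiv0$. At $w=0$, we have $\Lambda\theta\equiv\theta/(L+1)$, so $\theta\equiv0$.

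There are $2L$ unknowns, so some $2L$ values of $w$ already force the trivial solution. As $|\mathcal P|\ge2^L\ge2L$, one $W$ can take all these values. Some maximal minor of (16) is therefore a nonzero analytic function of $(u,W)$.

*Step 2: The same holds at every equilibrium of almost every $(u,P)$.* We count dimensions. All sets and maps below are definable in the real field with exponentiation, which is o-minimal (Wilkie, 1996). Such maps do not raise dimension, and the dimension of a domain is at most that of the image plus the largest fiber dimension. Moreover, a definable set is null exactly when it has less than full dimension (see van den Dries, 1998, Chapter 4).

Let $D_u$ and $D_P$ be the dimensions of the spaces of $u$ and $P$. Consider the triples $(u,P,W)$ with $W=\beta\delta Pv(u,W)$ at which (16) has a nontrivial solution. We must show that they form a set of dimension below $D_u+D_P$. Split this set by the codimension $j$ of the affine hull $H\subseteq\mathbb R^L$ of the vectors $v(p)$. Given $(u,W)$, the equation $W=\beta\delta Pv$ puts $L-j$ independent linear restrictions on each row of $P$. It thus suffices to show that the pairs $(u,W)$ that occur form a set of dimension below $D_u+|\mathcal P|(L-j)$. For $j=0$, this is Step 1.

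Let $j\ge1$. Each $W(p)$ lies in $\beta\delta H$, so the pairs $(H,W)$ have dimension at most $j(L-j+1)+|\mathcal P|(L-j)$. Let $p^k$ differ from $p^0$ in the price of brand $k$ only. For fixed $W$, we claim that the map $u\mapsto(v(p^0),\dots,v(p^L))$ has fibers of dimension at most $D_u-L(L+1)$. To see this, use $u_K$ and $\tilde u$ as coordinates, and fix all of them except $u_K(l)$ and $\tilde u_k(p^k_k,l)$ for $k,l\le L$. By (14), $v(p^0)$ determines $u_K$. Next, $v(p^k,l)$ is an unbounded analytic function of $\tilde u_k(p^k_k,l)$ and involves no other free coordinate. It therefore determines this coordinate up to a discrete set, which proves the claim.

Given $(H,W)$, the requirement that these $L+1$ vectors lie in $H$ thus confines $u$ to a set of dimension at most $D_u-j(L+1)$. Adding up gives at most $D_u+|\mathcal P|(L-j)-j^2$, as required. ∎

## 6 Concluding remarks

A change of normalization moves utility between the date of a choice and the dates of its consequences. For a geometric discounter, a move that leaves one self's trade-offs intact does so for all selves. A present-biased agent's selves disagree about such moves, and a subsidy exposes the disagreement by changing what the later selves do. The vector $\theta$ in (8) measures it: its entries are the gaps between value contrasts as seen in advance and as seen at the moment of choice. In this sense, (8) is built around preference reversals, as ADI suggested identification should be.

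The normalization enters (6) only through $(1-\beta)v$. If present bias is small, extreme responses require a reference utility that varies a lot across states, so prior bounds on that variation remain useful. For the same reason, the reference utility will be hard to estimate when $\beta$ is near one. Our results concern identification for sophisticated agents with logit shocks, and make no claim about precision in finite samples.
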